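\documentclass[12pt,a4paper]{amsart}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}_R^1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lH}{\lambda_{\mathcal H}}
\newcommand{\dH}{d_{\mathcal H}}

\title[An optimal set for a Bonnesen type ratio]{A short proof that a Bonnesen type isoperimetric ratio has an optimal set in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bove, Croce and Pisante showed that the ratio $D(E)/\lH^2(E)$ between the isoperimetric deficit and the squared Hausdorff deviation from a disc attains its minimum among planar convex sets with an interior cone condition of small radius $R$. We give a short proof which quotes no stability theorem and needs only textbook facts on convex sets and Fourier series. It applies to every $R\le 1/10$.
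\end{abstract}

\maketitle

\section{Introduction}

Hurwitz \cite{Hurwitz} obtained the planar isoperimetric inequality from Fourier series, and Bonnesen \cite{Bonnesen} showed that a convex curve with small isoperimetric deficit lies in a thin annulus. In every dimension, the deficit was later shown to control the Hausdorff distance from a ball, by Fuglede \cite{Fuglede} for convex sets and by Fusco, Gelli and Pisante \cite{FGP} for sets with an interior cone condition. Each estimate of this kind raises the question of whether some set is optimal for it. For the Fraenkel asymmetry in the plane we refer to \cite{BCH}. For the Hausdorff distance, Alvino, Ferone and Nitsch \cite{AFN} found the planar convex set of least deficit when the deviation from a disc is prescribed. Here we consider the problem of Bove, Croce and Pisante \cite{BCP}, in which the deviation is free and a cone condition is imposed.

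The problem is invariant under dilations, so we normalize the area to be $\pi$. We write $B_r(z)$ for the closed disc of center $z$ and radius $r$, and $B_r=B_r(0)$. For $x\in\R^2$, $\nu\in\mathbb S^1$ and $R>0$, consider the open quarter disc
$$S^R_{x,\nu}=\left\{y\in\R^2:\ |y-x|<R,\ \ \sqrt2\,\langle y-x,\nu\rangle>|y-x|\right\}.$$

\begin{defn}
The class $\K$ consists of the closed convex sets $E\subset\R^2$ of area $|E|=\pi$ such that every $x\in\partial E$ is the vertex of a quarter disc $S^R_{x,\nu}\subset E$.
\end{defn}

Let $P$ be the perimeter and $\dH$ the Hausdorff distance. For a compact convex set $E$ of area $\pi$, the isoperimetric deficit and the deviation from a disc are
$$D(E)=\frac{P(E)}{2\pi}-1,\qquad \lH(E)=\min_{z\in\R^2}\dH(E,B_1(z)).$$
If $E$ is not a disc, then $\lH(E)>0$ and we set
$$\F(E)=\frac{D(E)}{\lH^2(E)}.$$

The main theorem of \cite{BCP} states that, for all sufficiently small $R$, the functional $\F$ has a minimizer among the sets of $\K$ other than discs. The proof there invokes two stability theorems. That of \cite{FGP} is used to bound $\F$ from below, with small and large deficits treated separately. That of \cite{Fuglede}, together with a comparison with thin rectangles, prevents a minimizing sequence from converging to a disc. A related problem in $\R^3$ is solved in \cite{BCP3}, again by comparing a lower bound near the ball with an elongated competitor.

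In this note we prove the planar theorem without either stability theorem. We keep from \cite{BCP} the direct method and the idea of testing with a rectangle. The only estimate we need is
$$\lH^2\le 5D(1+D).$$
It holds whatever the size of the deficit, so there are no cases to distinguish, and it is explicit, so a single rectangle suffices. We prove it in full, in a few lines. The method for doing so is classical and we claim no novelty for it: the expansion of the support function is due to Hurwitz \cite{Hurwitz}, and its use for Hausdorff estimates can be found in Groemer and Schneider \cite{GS} and in \cite[Chapter 4]{Groemer}. A closing remark, which is not part of the proof, enlarges the range of radii to $R<\sqrt2$.

\section{Main Result}

We use the following standard facts on nonempty compact convex sets in the plane (see \cite{Schneider} and \cite{Groemer}).

\begin{enumerate}
\item[(i)] A uniformly bounded sequence of such sets has a subsequence converging in $\dH$ to a compact convex set (Blaschke's theorem). Area and perimeter are continuous under this convergence.
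\item[(ii)] The support function $h(\theta)=\max_{x\in E}(x_1\cos\theta+x_2\sin\theta)$ of such a set $E$ is Lipschitz, $\dH(E,B_1)=\max|h-1|$, and
$$P(E)=\int_0^{2\pi}h\,d\theta,\qquad |E|=\frac12\int_0^{2\pi}\big(h^2-(h')^2\big)\,d\theta.$$
\end{enumerate}
For sets of area $\pi$ the triangle inequality gives $|\lH(E)-\lH(F)|\le\dH(E,F)$. Thus $D$ and $\lH$ are both continuous. They are also invariant under translations.

\begin{lem}\label{lem:compact}
Let $R>0$. The sets of $\K$ are compact, and every sequence in $\K$ has a subsequence which, after translations, converges in $\dH$ to a set of $\K$.
\end{lem}

\begin{proof}
A quarter disc $S^R_{x,\nu}$ contains $B_{R/3}(x+R\nu/2)$. Given $E_j\in\K$, we may therefore translate it so that $B_{R/3}\subset E_j$. If $y\in E_j\setminus\{0\}$, then $E_j$ contains the triangle spanned by $y$ and the diameter of $B_{R/3}$ orthogonal to $y$. Comparing areas gives $R|y|/3\le\pi$, so $E_j\subset B_{3\pi/R}$. By (i), a subsequence converges to a compact convex set $E_0$ of area $\pi$.

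Let $x\in\partial E_0$. Any disc centered at $x$ contains a point outside $E_0$. For large $j$ it therefore meets both $E_j$ and its complement, and so it meets $\partial E_j$. Hence there are $x_j\in\partial E_j$ with $x_j\to x$. Choose $S^R_{x_j,\nu_j}\subset E_j$ and a subsequence along which $\nu_j\to\nu$. Since quarter discs are defined by strict inequalities, each point of $S^R_{x,\nu}$ lies in $S^R_{x_j,\nu_j}\subset E_j$ for large $j$, and thus in $E_0$. This shows that $E_0\in\K$.
\end{proof}

\begin{lem}\label{lem:estimate}
Every compact convex set $E\subset\R^2$ of area $\pi$ satisfies
$$\lH^2(E)\le 5D(E)\big(1+D(E)\big).$$
\end{lem}

\begin{proof}
Write $D=D(E)$ and expand $h-1=\sum_{k\in\mathbb Z}c_ke^{ik\theta}$. Translating $E$ by $(a,b)$ adds $a\cos\theta+b\sin\theta$ to $h$, so we may assume $c_{\pm1}=0$. By Parseval's identity, the formulas for perimeter and area in (ii) become
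$$c_0=D,\qquad \sum_{|k|\ge2}(k^2-1)|c_k|^2=(1+D)^2-1.$$
We also have the telescoping sum
$$\sum_{|k|\ge2}\frac1{k^2-1}=\sum_{k\ge2}\Big(\frac1{k-1}-\frac1{k+1}\Big)=\frac32.$$
Since $\lH(E)\le\max|h-1|\le\sum_k|c_k|$, the Cauchy--Schwarz inequality gives
\begin{align*}
\lH^2(E)&\le\Big(1+\sum_{|k|\ge2}\frac1{k^2-1}\Big)\Big(c_0^2+\sum_{|k|\ge2}(k^2-1)|c_k|^2\Big)\\
&=\frac52\,(2D^2+2D).\qedhere
\end{align*}
\end{proof}

We can now prove the theorem of \cite{BCP}, with an explicit threshold.

\begin{thm}\label{thm:main}
For every $0<R\le 1/10$ there is a set $E_0\in\K$, not a disc, such that $\F(E_0)\le\F(E)$ for every $E\in\K$ which is not a disc.
\end{thm}

\begin{proof}
\textbf{Step 1.} We show that $\inf\F<1/10$. The rectangle
$$Q=\Big[-\frac{5\pi}2,\frac{5\pi}2\Big]\times\Big[-\frac1{10},\frac1{10}\Big]$$
has area $\pi$. Each of its points is a vertex of a square of side $1/10$ contained in $Q$, so $Q\in\K$. We have $D(Q)=4+1/(5\pi)<4.1$. Since $Q$ lies in a disc of radius $1+\lH(Q)$, we also have $\lH(Q)\ge 5\pi/2-1>6.8$. Hence
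$$\F(Q)<\frac{4.1}{6.8^2}<\frac1{10}.$$

\textbf{Step 2.} Take a minimizing sequence $E_j$ with $\F(E_j)<1/10$. Dividing the inequality of Lemma \ref{lem:estimate} by $\lH^2(E_j)$, we get
$$1\le5\,\F(E_j)\big(1+D(E_j)\big)<\frac{1+D(E_j)}2,$$
that is, $D(E_j)>1$. By Lemma \ref{lem:compact} we may assume that $E_j\to E_0\in\K$. Then $D(E_0)\ge1$, so $E_0$ is not a disc and $\lH(E_0)>0$. The continuity of $D$ and $\lH$ now gives $\F(E_0)=\lim_j\F(E_j)=\inf\F$.
\end{proof}

\begin{rem}
If one is willing to quote a sharper inequality, the same argument gives a minimizer for every $0<R<\sqrt2$. Gage \cite{Gage} proved that, for any planar convex body $E$, the origin can be chosen so that $hP(E)\ge|E|+\pi h^2$ in every direction. For $|E|=\pi$ this reads $(h-1)^2\le2hD(E)$. As $t^2/(1+t)$ increases for $t\ge0$ and $\lH(E)\le\max|h-1|$, it follows that
$$\lH^2(E)\le2\big(1+\lH(E)\big)D(E).$$
So $\liminf\F\ge1/2$ along any sequence converging to a disc. By Lemma \ref{lem:compact}, it is enough to find one set of $\K$ with $\F<1/2$.

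First, for fixed $R<\sqrt2$ and small $\eta$, every compact convex set $E$ of area $\pi$ with $B_{1-\eta}\subset E\subset B_{1+\eta}$ belongs to $\K$. Indeed, let $x\in\partial E$ and $\nu=-x/|x|$. The points $y$ of the arc bounding $S^R_{x,\nu}$ satisfy
$$|y|^2\le|x|^2+R^2-\sqrt2R|x|=1-R(\sqrt2-R)+O(\eta).$$
For small $\eta$ this arc lies in $B_{1-\eta}$, and then $S^R_{x,\nu}\subset E$ by convexity.

Next we test with lenses, a choice suggested by \cite{AFN}. Let $L$ be the intersection of the unit discs centered at $(0,\pm\sin\varepsilon)$. It contains the points $(\pm\cos\varepsilon,0)$, and
$$P(L)=2\pi-4\varepsilon,\qquad |L|=\pi-2\varepsilon-\sin2\varepsilon.$$
Put $s=1-\sqrt{|L|/\pi}=2\varepsilon/\pi+O(\varepsilon^2)$. For small $\varepsilon>0$, the set $E=L/(1-s)$ belongs to $\K$ and satisfies $\lH(E)\ge\cos\varepsilon/(1-s)-1>0$. Therefore
\begin{align*}
2\F(E)&\le(1-s)\,\frac{s^2-(2\varepsilon-\sin2\varepsilon)/\pi}{(s-1+\cos\varepsilon)^2}\\
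&=1-\Big(\frac2\pi+\frac\pi3-\frac\pi2\Big)\varepsilon+O(\varepsilon^2).
\end{align*}
Since $\pi^2<12$, this is less than $1$ for small $\varepsilon>0$.
\end{rem}

\end{document}
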